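\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket_{\mathrm{mod}}}
\newcommand{\Modz}[1]{\llbracket #1\rrbracket^{0}_{\mathrm{mod}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket_{\mathrm{sem}}}
\newcommand{\quot}{\mathbin{\backslash\!\backslash}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Full}{\mathsf{Full}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Timed I/O Automata: Model Inclusion with\\ Nondeterminism, Liveness and Time Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The specification theory of Timed I/O Automata rests on two theorems: refinement coincides with inclusion of implementation sets, and quotient is adjoint to parallel composition. Both were proved for deterministic specifications, with time divergence ignored. We consider nondeterministic specifications with Boolean liveness conditions, which may also constrain Zeno runs. If implementations may have private outputs, inclusion in a finitely branching specification coincides with refinement after pruning. For nondeterministic implementations without private outputs, it coincides with a refinement in which output times are announced in advance. Both problems are EXPTIME-complete for automata. We construct a quotient by any deterministic specification that accounts exactly for time divergence of the composed system. For nondeterministic divisors, no algorithm can construct a quotient automaton.
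\end{abstract}

\section{Introduction}\label{sec:intro}

Large real-time systems are built from parts that are specified and implemented separately. A specification theory supports this with (1) a \emph{refinement} relation, (2) a \emph{conjunction} of requirements, (3) a \emph{parallel composition} of components, and (4) a \emph{quotient}, which specifies a missing component. Two theorems say that such a theory loses no information. \emph{Model inclusion} states that $S$ refines $T$ exactly when every implementation of $S$ implements $T$. The \emph{quotient theorem} states that $X$ implements $T\quot S$ exactly when $S\parallel X$ refines $T$.

Goorden, Larsen, Legay, Lorber, Nyman and W\k{a}sowski~\cite{source}, revising the work of David et al.~\cite{david}, prove both theorems for Timed I/O Automata (Theorems~3 and~10 of~\cite{source}). Their theory has two standing restrictions. First, all specifications are deterministic. Second, time divergence is ignored, so a system can meet its requirements by performing infinitely many outputs in finite time. Their concluding section asks whether time divergence can be treated compositionally. This paper addresses both restrictions.

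In~\cite{interfaces,surprise}, de Alfaro et al.\ require each component to be blameless for the convergence of time. Kaynar et al.~\cite{kaynar} impose related conditions on nondeterministic automata. Such conditions are preserved by composition, but these theories have no quotient. Blamelessness also excludes components that work correctly in their intended context (Section~\ref{sec:example}). Bourke et al.~\cite{bourke} add B\"uchi objectives to the theory of~\cite{david} and give an algorithm for the resulting games.

Chilton, Kwiatkowska and Wang~\cite{chilton} develop a timed theory with conjunction and quotient that admits nondeterminism. Their refinement is a linear-time one, treated through determinisation, and their systems are assumed to be non-Zeno. For untimed modal specifications, nondeterminism separates refinement from model inclusion, and the latter is EXPTIME-complete~\cite{benes}.

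Our refinement is a timed version of the fair simulation of Henzinger, Kupferman and Rajamani~\cite{hkr}, who characterise it by containment of computation trees. Timed simulation and its fair variant can be decided in exponential time~\cite{tasiran,bose}. A tree is not an implementation, however. An implementation must accept every input and must commit to the time of its next output. Our main theorem determines the effect of this commitment.

\emph{Refinement and model inclusion.} We allow nondeterministic specifications whose runs, Zeno runs included, are subject to a Boolean liveness condition. Let $S$ be consistent, and let $S^\Delta$ be $S$ without its inconsistent states. Whether every implementation of $S$ implements $T$ depends on the implementations admitted:
\begin{center}\small
\begin{tabular}{lll}
\hline
Implementations & Inclusion holds iff & For automata\\
\hline
private outputs, deterministic or not & $S^\Delta\le T$ ($T$ finitely branching) & EXPTIME-complete\\
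no private outputs, nondeterministic & $(S^\Delta)_\delta\le T$ for all deadlines $\delta$ & EXPTIME-complete\\
no private outputs, deterministic & $S^\Delta\le T$ ($T$ deterministic) & undecidable for general $T$\\
\hline
\end{tabular}
\end{center}
Here $(S^\Delta)_\delta$ announces, after each action, when its next output is due (Theorems~\ref{thm:main}--\ref{thm:undec}). The announcements resemble prophecy variables~\cite{prophecy}. Pruning follows~\cite{source} and the realizable part of Abadi and Lamport~\cite{composing}.

\emph{Conjunction and structural composition.} Conjunction remains the greatest lower bound, and refinement remains a precongruence (Theorems~\ref{thm:conj} and~\ref{thm:par}).

\emph{Quotient.} We prove the quotient theorem for deterministic $S$ and arbitrary $T$, both with liveness conditions, and lift it to automata (Theorems~\ref{thm:quot} and~\ref{thm:quotaut}). In particular, deterministic automata with these conditions are closed under all three operators. Their quotient describes exactly the components with which the whole system lets time diverge (Corollary~\ref{cor:div}). This answers the question in~\cite{source}. Neither the liveness conditions nor the determinism of the divisor can be dropped (Theorem~\ref{thm:limits}).

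\emph{Structure of the paper.} Section~\ref{sec:example} illustrates the two difficulties. Section~\ref{sec:specandref} defines the framework and proves the model inclusion theorem. Section~\ref{sec:cons} treats pruning, complexity and conjunction. Sections~\ref{sec:par} and~\ref{sec:quot} treat composition and quotient, and Section~\ref{sec:concl} concludes. Technical proofs are in Appendix~\ref{app}.

\section{Motivating Example}\label{sec:example}

Consider a variant $M$ of the coffee machine of~\cite{source}. At rest, it answers the input \textsf{coin} with the output \textsf{cof} after exactly one time unit, and it answers \textsf{cancel} with \textsf{refund} at once. It then returns to rest. While busy it ignores inputs. We seek all researchers $X$ for which the closed system $M\parallel X$ has no Zeno run.

The researcher $R_{\mathsf{cof}}$ inserts a coin at time $0$ and again immediately after each coffee. This is a solution. It is not blameless, since with a machine that serves coffee instantly it would produce infinitely many outputs at time $0$. Requiring blamelessness therefore loses solutions.

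The researcher $R_n$ cancels at time $0$ and again immediately after each refund, stopping after $n$ cancellations. The researcher $R_\infty$ never stops. Every $R_n$ with $n$ finite is a solution, but $R_\infty$ is not, although neither $R_\infty$ nor $M$ can stop time without infinitely many inputs. An exact quotient must separate the $R_n$ from their limit, so it must constrain Zeno runs.

Nondeterminism raises a different problem. Let $S$ and $T$ have no inputs. Both output $a$ at time $0$, output $b$ at time $1$ or at time $2$, and then wait forever. In $S$ the time of $b$ is still open after $a$, whereas $T$ fixes it by choosing between two $a$-transitions. Then $T$ cannot simulate $S$. Yet outputs of implementations are urgent, so an implementation of $S$ over $\{a,b\}$ has fixed the time of $b$ once it has performed $a$. It therefore implements $T$. An implementation with one more output $\tau$ can separate $S$ from $T$: at time $1$ it offers both $b$ and $\tau$, and after $\tau$ it outputs $b$ at time $2$.

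\section{Specifications and refinements}\label{sec:specandref}

As in~\cite{source}, we develop the theory for transition systems and use automata as their finite representation.

\begin{definition}
A \emph{Timed I/O Transition System} (TIOTS) is a tuple $(Q,q_0,\Act,\to)$ with states $Q$, initial state $q_0$, a finite set $\Act=I\uplus O$ of inputs and outputs, and transitions ${\to}\subseteq Q\times(\Act\cup\mathbb R_{\ge0})\times Q$. Each state $q$ has at most one successor $q+d$ for a delay $d$. We require $q+0=q$ and $q+(d+e)=(q+d)+e$, either side being defined if the other is.
\end{definition}

We say that $q$ \emph{allows} $d$ if $q+d$ is defined. A TIOTS is \emph{deterministic} if each state has at most one successor for each action, and \emph{finitely branching} if it has finitely many.

A \emph{move} from $q$ is a triple $(d,a,q')$ with $q+d\xrightarrow{a}q'$. It \emph{visits} the states $q+e$ for $0\le e\le d$. A \emph{run} is a sequence of consecutive moves. A \emph{complete} run is either infinite or \emph{idle}. An idle run is a finite run that ends in a state allowing every delay and then waits forever. We evaluate three kinds of atoms on complete runs.
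\begin{itemize}
\item $\Div$ holds if the run is idle or its delays have infinite sum. Otherwise the run is \emph{Zeno}.
\item $\Inf(B)$, for $B\subseteq\Act$, holds if infinitely many of its actions are in $B$.
\item $\Inf(F)$, for $F\subseteq Q$, holds on an infinite run if infinitely many moves visit $F$. It holds on an idle run with last state $q$ if $q+e\in F$ for arbitrarily large $e$.
\end{itemize}

\begin{definition}
A \emph{specification} is a TIOTS in which every state has a transition on every input, together with a \emph{condition} $\varphi$, which is a finite Boolean combination of atoms. A complete run is \emph{accepted} if it satisfies $\varphi$. The specification is \emph{plain} if all complete runs are accepted.
\end{definition}

Acceptance does not depend on any finite initial part of a run. We use this fact throughout. A state \emph{may idle} if it allows every delay and waiting forever from it is accepted.

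A Timed I/O Automaton $A$ has finitely many locations, clocks and edges $(l,a,g,c,l')$, where $g$ is a guard and $c$ is the set of clocks to reset. Guards and location invariants $\Inv(l)$ are Boolean combinations of comparisons of a clock with a natural number, written in binary. The states of its semantics $\sem A$ are the pairs $(l,v)$ with $v\models\Inv(l)$, starting in the initial location with all clocks zero. A delay is allowed if the invariant holds throughout. An edge is enabled if its guard holds and the target invariant holds after the reset. A \emph{specification automaton} is input-enabled and has a condition in which each $F$ is given by a set of locations. We apply all semantic notions to $A$ through $\sem A$.

\begin{definition}
A \emph{deadline} of a state $q$ is a number $d$ such that $q+d$ has an output transition, or the value $\infty$ if $q$ may idle. An \emph{implementation} is a plain specification in which every state has a deadline (\emph{independent progress}), and no state with an output transition allows a positive delay (\emph{output urgency}).
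\end{definition}

These are the implementations of~\cite{source}, except that they need not be deterministic. A state $p$ of an implementation has exactly one deadline $\delta(p)$, and allows exactly the finite delays $d\le\delta(p)$.

\begin{definition}
A \emph{challenge} at a state $q$ is a move from $q$, a finite delay that $q$ allows, or the delay $\infty$ if $q$ may idle. Let $S$ and $T$ have the same inputs and outputs. In position $(s,t)$ of the \emph{refinement game}, Spoiler chooses a challenge at $s$.
\begin{enumerate}
\item If it is a delay, the game ends. Duplicator wins iff that delay is a challenge at $t$.
\item If it is a move $(d,a,s')$, Duplicator chooses a move $(d,a,t')$ from $t$, losing if there is none. The game continues in $(s',t')$.
\end{enumerate}
Duplicator wins an infinite play unless the run of $S$ is accepted and the run of $T$ is not. We write $s\le t$ if she has a winning strategy from $(s,t)$. We say that $S$ \emph{refines} $T$, written $S\le T$, if this holds for the initial states.
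\end{definition}

For plain deterministic specifications this is the refinement of~\cite{source}. There $T$ moves first on inputs, but the order is immaterial when both sides have exactly one successor. We let $S$ move first on all actions because composition turns inputs into outputs.

Each atom defines a countable intersection of open sets of plays. Turn-based games with Borel winning conditions are determined, over arbitrary sets of moves~\cite{martin}. Hence Spoiler has a winning strategy whenever $S\not\le T$.

We next enlarge alphabets. Let $H$ be a finite set of fresh actions, and add a self-loop on each of them to every state of $S$. Put $\Full=\Div\vee\Inf(\Act)$, where $\Act$ is the old alphabet. A complete run of the enlarged system satisfies $\Full$ exactly when erasing the new actions leaves a complete run of $S$ of the same duration. In that case the atoms of $S$ have the same values on both runs. We define two specifications on the enlarged system:
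\begin{itemize}
\item $S^{!H}$ has the actions of $H$ as outputs, and condition $\varphi\wedge\Full$;
\item $S^{?H}$ has the actions of $H$ as inputs, and condition $\varphi\vee\neg\Full$.
\end{itemize}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Refinement is reflexive and transitive.
\item If $s\le t$, then $s+d\le t+d$ for every $d$ allowed by $s$, and $s'\le t'$ for every position $(s',t')$ reached from $(s,t)$ under a winning strategy of Duplicator.
\item If $S\le T$, then $S^{!H}\le T^{!H}$ and $S^{?H}\le T^{?H}$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:spec}.

\begin{definition}
An implementation $P$ \emph{satisfies} $S$ with \emph{private outputs} $H$ if $P\le S^{!H}$. The class of all such $P$, for all $H$, is $\Mod S$. Those with $H=\emptyset$, that is, with $P\le S$, form $\Modz S$. The specification $S$ is \emph{consistent} if $\Mod S$ is nonempty. A state is consistent if $S$ started in that state is, and $S$ is \emph{locally consistent} if all its states are.
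\end{definition}

The refinement of~\cite{source} also permits extra outputs on the left. If these are unconstrained, an implementation that repeats one of them forever at time $0$ satisfies every specification. The conjunct $\Full$ excludes this.

Consistency is characterised by the \emph{consistency game}. In state $s$, the player Output announces a deadline $\delta$ of $s$, and loses if there is none. The player Input may choose an input $i$ and a finite $d\le\delta$, after which Output chooses a move $(d,i,s')$. Otherwise Input passes. Then Output wins if $\delta=\infty$, and chooses an output move $(\delta,o,s')$ if $\delta$ is finite. The game continues in $s'$. Output wins an infinite play iff its run is accepted.

\begin{lemma}\label{lem:cons}
For a state $s$ the following are equivalent:
(a) $s$ is consistent;
(b) Output wins the consistency game from $s$;
(c) $p\le s$ for a state $p$ of a deterministic implementation without private outputs.
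\end{lemma}
\noindent The proof is in Appendix~\ref{app:spec}.

In particular, a plain specification is locally consistent iff every state has a deadline, which is the definition in~\cite{source}. In any locally consistent specification,
\begin{equation}\label{eq:later}
\text{if $s$ allows $d$, then $s$ has a deadline $\delta\ge d$,}
\end{equation}
namely $d$ plus a deadline of $s+d$.

\begin{definition}
Let $S$ be locally consistent, and let $\delta$ be a deadline of its initial state $s_0$. The \emph{announcing specification} $S_\delta$ has as states the pairs $(s,\gamma)$ with $\gamma$ a deadline of $s$, and starts in $(s_0,\delta)$. Its transitions are
\begin{itemize}
\item $(s,\gamma)\xrightarrow{d}(s+d,\gamma-d)$ for finite $d\le\gamma$;
\item $(s,\gamma)\xrightarrow{a}(s',\gamma')$ for every deadline $\gamma'$ of $s'$, if $s\xrightarrow{a}s'$ and either $a$ is an input or $\gamma=0$.
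\end{itemize}
Its condition is that of $S$, read on first components.
\end{definition}

We can now state the main theorem. For plain deterministic $S$ and $T$, its first part gives Theorem~3 of~\cite{source}.

\begin{theorem}\label{thm:main}
Let $S$ and $T$ be specifications with the same inputs and outputs, and let $S$ be locally consistent.
\begin{enumerate}
\item Suppose that $T$ is finitely branching. Then $\Mod S\subseteq\Mod T$ iff $S\le T$. If $S\not\le T$, some deterministic implementation with one private output satisfies $S$ but not $T$. If $T$ is deterministic, no private output is needed.
\item $\Modz S\subseteq\Modz T$ iff $S_\delta\le T$ for every deadline $\delta$ of the initial state of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
($\Leftarrow$) In part~1, $P\le S^{!H}\le T^{!H}$ by Lemma~\ref{lem:basic}.

In part~2, let $P\le S$, and let $p_0$ be the initial state of $P$. Whenever $p\le s$, the value $\delta(p)$ is a deadline of $s$, because Duplicator can answer an output move or the challenge $\infty$. Modify her winning strategy so that it answers a move $(d,a,p')$ by $(s',\delta(p'))$ instead of $s'$. This is legal from $(s,\delta(p))$, since $d\le\delta(p)$, with equality if $a$ is an output. The states $p$ and $(s,\delta(p))$ have the same delay challenges, and acceptance is unchanged. Thus $P\le S_{\delta(p_0)}\le T$.

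($\Rightarrow$) We argue by contraposition. Let $U$ be $S$ in part~1 and some $S_\delta$ in part~2, and suppose that $U\not\le T$. Fix a winning strategy $\sigma$ of Spoiler. We build an implementation that satisfies $S$ but not $T$.

\emph{The tree of $\sigma$.} Its nodes are the empty play and the finite plays that follow $\sigma$ and end with a move of Spoiler. Let $s_n$ be the state of $S$ reached at node $n$. The \emph{replies} at $n$ are the states of $T$ with which Duplicator can answer that move. At the root, the only reply is the initial state of $T$. For each reply $t$, the strategy prescribes a challenge $c(n,t)$. If this is a move, appending $t$ and $c(n,t)$ to $n$ gives a child of $n$. An infinite branch is a play that follows $\sigma$. Its run of $S$ is therefore accepted, and its run of $T$ is not.

For each node $n$ we choose a deadline $\delta_n$ of $s_n$ that is at least the delay of every $c(n,t)$. We say that it \emph{fits} if every output move among the $c(n,t)$ has delay exactly $\delta_n$. In part~2, the second component of the state of $U$ at $n$ is a fitting deadline. In part~1 there are finitely many replies. We take $\delta_n=\infty$ if some $c(n,t)$ is $\infty$, and otherwise apply~\eqref{eq:later} to the largest delay (to $0$ if there is no reply). If $T$ is deterministic, there is at most one reply. We can then make $\delta_n$ fit, since the delay of an output move is itself a deadline.

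\emph{The implementation.} We use construction~A in part~2 and for deterministic $T$, and construction~B otherwise. In both, $e$ is finite and delays increase $e$ within its stated range.
\begin{itemize}
\item[A.] Node $n$ has the states $(n,e)$ with $0\le e\le\delta_n$. Its first state is $(n,0)$. For each child reached by a move with delay $d$ and action $a$, there is an $a$-transition from $(n,d)$ to the first state of the child.
\item[B.] List the children of $n$ so that their moves have delays $d_1\le\dots\le d_k$ and actions $a_1,\dots,a_k$. Put $d_0=0$ and $d_{k+1}=\delta_n$. For $1\le j\le k+1$, \emph{phase} $j$ has the states $(n,j,e)$ with $d_{j-1}\le e\le d_j$. The first state of $n$ is $(n,1,0)$. For $j\le k$, the state $(n,j,d_j)$ has an $a_j$-transition to the first state of the $j$th child, and a transition on the private output $\tau$ to $(n,j+1,d_j)$.
\end{itemize}
The \emph{shadow} of $(n,e)$ or $(n,j,e)$ is $s_n+e$.

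By Lemma~\ref{lem:cons}, each state $s$ of $S$ has a deterministic implementation without private outputs, with initial state $p_s\le s$. Add disjoint copies of these. If a state of a node lacks a transition on an input $i$, choose an $i$-successor $s'$ of its shadow and add an $i$-transition to $p_{s'}$. If it allows no positive delay and has no output yet, then $e=\delta_n$. Its shadow then has an output transition to some $s'$, and we add a transition on that output to $p_{s'}$.

Let $P$ be the result, started in the first state of the root. It is input-enabled. The states of nodes that have outputs are exactly those at the upper end of a bounded range of $e$. So $P$ is an implementation. It is deterministic in construction~B, and also in construction~A when every node has at most one child.

\emph{$P$ satisfies $S$.} Duplicator answers with shadows, and answers $\tau$ with a self-loop. When $P$ enters some $p_{s'}$, she moves to $s'$ and switches to a winning strategy for $(p_{s'},s')$. Within node $n$ she wins every delay challenge, because $\delta_n$ is a deadline of $s_n$. An infinite play that leaves the tree is won by the strategy to which she switched. An infinite play that stays in the tree makes finitely many $\tau$-moves in each node, so it follows an infinite branch. Her run is then the accepted run of that branch with self-loops inserted, and it satisfies $\Full$.

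\emph{$P$ does not satisfy $T$.} Spoiler maintains that, whenever $P$ enters a node $n$, the state $t$ of $T$ is a reply at $n$. He then issues $c(n,t)$. In construction~A he does so directly. In construction~B he first makes the $\tau$-moves leading to the phase of the relevant child or, for a delay challenge, to a phase whose range reaches that delay. He then issues the rest of the challenge. Duplicator can answer $\tau$ only by a self-loop. If $c(n,t)$ is a delay, she loses, as she would against $\sigma$. If it is a move, she either loses or ends in a reply at the child. In an infinite play her run is the rejected run of a branch, with self-loops inserted. The run of $P$ is accepted, so Spoiler wins.
\end{proof}

\section{Consistency and conjunction}\label{sec:cons}

Local consistency can always be obtained by pruning.

\begin{definition}
For consistent $S$, the \emph{pruned} specification $S^\Delta$ is the restriction of $S$ to its consistent states. A delay is kept only if all states it passes through are consistent.
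\end{definition}

\begin{theorem}\label{thm:prune}
If $S$ is consistent, then $S^\Delta$ is a locally consistent specification and $\Mod{S^\Delta}=\Mod S$.
\end{theorem}
\begin{proof}
Suppose that $p\le s$ in $S^{!H}$, where $p$ is a state of an implementation. By Lemma~\ref{lem:basic}(2), every state of $S$ that a winning strategy reaches or delays through is consistent. Since $p$ accepts every input, $s$ has a consistent successor on every input. So $S^\Delta$ is a specification. Moreover, the same strategy is legal and winning in $(S^\Delta)^{!H}$. This proves local consistency and $\Mod S\subseteq\Mod{S^\Delta}$. The converse follows from $S^\Delta\le S$, for which Duplicator copies Spoiler.
\end{proof}

Theorem~\ref{thm:main} thus applies to every consistent $S$ through $S^\Delta$, which gives the middle column of the table in Section~\ref{sec:intro}. For inconsistent $S$, all inclusions hold trivially.

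\begin{theorem}\label{thm:exp}
For specification automata $A$ and $B$ with the same inputs and outputs, each of the following is EXPTIME-complete: consistency of $A$, the inclusion $\Mod A\subseteq\Mod B$, and the inclusion $\Modz A\subseteq\Modz B$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:cons}.

The remaining class of implementations behaves differently. We use the following result of Adams, Ouaknine and Worrell~\cite{aow}, which sharpens one of Alur and Dill~\cite{ad}: it is undecidable whether a nondeterministic timed automaton $C$ over a single letter $a$ accepts all finite timed words, with zero delays permitted. By standard transformations, $C$ has one initial location, no invariants and no diagonal constraints.

\begin{theorem}\label{thm:undec}
For specification automata $A$ and $B$, it is undecidable whether every deterministic member of $\Modz A$ belongs to $\Modz B$.
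\end{theorem}
\begin{proof}
Take the single output $a$ and no inputs. Let $A$ have one location, a loop on $a$, and condition $\neg\Inf(\{a\})$. Let $B$ be $C$ with condition $\Inf(F)$, where $F$ is its set of final locations.

A deterministic implementation over this alphabet has at most one move from each state, and hence exactly one complete run. It satisfies $A$ iff this run is idle, and every finite timed word $w$ arises from such a run. In that case it satisfies $B$ iff $C$ accepts $w$. Indeed, Duplicator wins by following an accepting run on $w$. If there is none, Spoiler wins by playing $w$ and then $\infty$. So the inclusion holds iff $C$ is universal.
\end{proof}

We turn to conjunction. The \emph{product} of specifications $S$ and $T$ with the same action set has states $Q^S\times Q^T$, synchronises on all actions and delays, and has condition $\varphi^S\wedge\varphi^T$. Each atom is read on its own component. If $S$ and $T$ have the same inputs and outputs, this product is their \emph{conjunction} $S\wedge T$. For automata with disjoint clocks it is the semantics of the usual product automaton, which conjoins guards and invariants and unites resets.

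\begin{theorem}\label{thm:conj}
For specifications with the same inputs and outputs, $U\le S\wedge T$ iff $U\le S$ and $U\le T$. Consequently $\Mod{S\wedge T}=\Mod S\cap\Mod T$.
\end{theorem}
\begin{proof}
A delay is a challenge at $(s,t)$ iff it is one at both $s$ and $t$. A run of the product is accepted iff both projections are. So two winning strategies, played side by side, win for $S\wedge T$. Conversely, a winning strategy for $S\wedge T$ wins for either factor if Duplicator keeps the other component in memory. The second claim follows because $(S\wedge T)^{!H}$ and $S^{!H}\wedge T^{!H}$ have the same transitions and accepted runs.
\end{proof}

\section{Parallel composition}\label{sec:par}

We compose specifications over a common action set. A component $S$ that does not observe a set $H$ of actions is first replaced by $S^{?H}$. For plain specifications this agrees with the treatment of non-shared actions in~\cite{source}.

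\begin{definition}
Specifications $S$ and $T$ with the same action set are \emph{composable} if $O^S\cap O^T=\emptyset$. Their \emph{parallel composition} $S\parallel T$ is their product, with outputs $O^S\cup O^T$ and all other actions as inputs.
\end{definition}

\begin{theorem}\label{thm:par}
Let $S$ and $T$ be composable.
\begin{enumerate}
\item If $S'\le S$ and $T'\le T$, then $S'\parallel T'\le S\parallel T$.
\item If $P$ satisfies $S$ and $R$ satisfies $T$, with disjoint sets $H$ and $K$ of private outputs respectively, then $P^{?K}\parallel R^{?H}\in\Mod{S\parallel T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, Duplicator projects each challenge onto the two components and plays her two strategies side by side, as in Theorem~\ref{thm:conj}.

For part~2, a composition of implementations is an implementation. An enabled output blocks delay in the component that owns it. The smaller of the two deadlines is a deadline of the composition, because the other component accepts every input. By Lemma~\ref{lem:basic} and part~1, $P^{?K}\parallel R^{?H}$ refines $(S^{!H})^{?K}\parallel(T^{!K})^{?H}$. This specification has the same transitions as $(S\parallel T)^{!(H\cup K)}$. On runs satisfying $\Full$, both conditions reduce to $\varphi^S\wedge\varphi^T$. Any other complete run is Zeno, with finitely many old actions and infinitely many in $H$ or in $K$. Both specifications reject it.
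\end{proof}

\section{Quotient}\label{sec:quot}

The quotient below adapts that of~\cite{source}. It treats the condition of the divisor as an assumption, in the assume-guarantee style of~\cite{composing}. The implication is evaluated on Zeno runs as well as on divergent ones.

\begin{definition}\label{def:quot}
Let $S$ and $T$ have the same action set, with $S$ deterministic and $O^S\subseteq O^T$. The \emph{quotient} $T\quot S$ has outputs $O^T\setminus O^S$ and all other actions as inputs. Its states are the pairs $(t,s)$, a universal state $\top$ and an error state $\bot$. It starts in the pair of initial states. Its transitions are as follows.
\begin{enumerate}
\item $(t,s)$ allows $d$ iff $t$ allows every $e\le d$ that $s$ allows. The successor is $(t+d,s+d)$ if $s$ allows $d$, and $\top$ otherwise.
\item $(t,s)\xrightarrow{a}(t',s')$ if $t\xrightarrow{a}t'$ and $s\xrightarrow{a}s'$.
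\item $(t,s)\xrightarrow{a}\top$ if $s$ has no $a$-transition.
\item $(t,s)\xrightarrow{a}\bot$ if $a\in O^S$, and $s$ has an $a$-transition but $t$ has none.
\item $\top$ loops on all actions and delays. $\bot$ loops on all inputs and on the delay $0$.
\end{enumerate}
Its condition is $\Inf(\{\top\})\vee(\varphi^S\Rightarrow\varphi^T)$.
\end{definition}

Rule~1 is time additive. It differs from the rule in~\cite{source}, which lets a delay reach the universal state even if $T$ blocks a shorter delay that $S$ allows. The quotient is input-enabled: rule~2 covers the inputs of $T$, and rules~2--4 cover $O^S$. It is deterministic if $T$ is. If $T$ is plain and does not mention some actions of $S$, the setting of~\cite{source} is recovered by adding them to $T$ as output loops and keeping $T$ plain.

\begin{theorem}\label{thm:quot}
Let $S$ and $T$ be as in Definition~\ref{def:quot}. For every locally consistent specification $X$ with the inputs and outputs of $T\quot S$, and in particular for every such implementation,
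\[
S\parallel X\le T\quad\text{iff}\quad X\le T\quot S .
\]
\end{theorem}
\begin{proof}
We translate winning strategies, matching the position $((s,x),t)$ of the left game with the position $(x,(t,s))$ of the right game. In an infinite play through such positions, the two winning conditions are $(\varphi^S\wedge\varphi^X)\Rightarrow\varphi^T$ and $\varphi^X\Rightarrow(\varphi^S\Rightarrow\varphi^T)$. These are equivalent, so it remains to translate single rounds.

($\Rightarrow$) Suppose that $x$ allows $d$. Every $e\le d$ allowed by $s$ is a challenge at $(s,x)$, and so is allowed by $t$. Hence $(t,s)$ allows $d$.

Consider a move $(d,a,x')$. If $s$ has no move with delay $d$ and action $a$, Duplicator goes to $\top$, where she wins. Otherwise $s$ has a move $(d,a,s')$. Her left strategy answers $(d,a,(s',x'))$ by some $t'$, and she goes to $(t',s')$.

Finally, suppose that $x$ may idle. Then $(t,s)$ allows all delays. If $s$ may not idle, waiting forever from $(t,s)$ either enters $\top$ or violates $\varphi^S$, so it is accepted. If $s$ may idle, then $(s,x)$ may idle, and therefore so may $t$. Again waiting is accepted.

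($\Leftarrow$) Suppose that $(s,x)$ allows $d$. Then $(t,s)$ allows $d$, so $t$ does by rule~1. If $(s,x)$ may idle, then $(t,s)$ may idle. Waiting from $(t,s)$ avoids $\top$ and satisfies $\varphi^S$, so it satisfies $\varphi^T$. Thus $t$ may idle.

Consider a move $(d,a,(s',x'))$ and the answer of the right strategy to $(d,a,x')$. It is not $\top$, because $s$ has the move $(d,a,s')$. It is not $\bot$ either: $x'$ has a deadline, hence an output or a positive delay, so $x'\not\le\bot$. The answer is therefore a pair $(t',s'')$, and $s''=s'$ because $S$ is deterministic. Duplicator answers $t'$.
\end{proof}

Together with Theorem~\ref{thm:main}, this reduces time divergence of a composed system to a requirement on one component.

\begin{corollary}\label{cor:div}
Let $S$ and $T$ be as in Definition~\ref{def:quot}, with $S$ locally consistent and $T$ deterministic. Let $\psi$ be a Boolean combination of $\Div$ and atoms $\Inf(B)$ with $B\subseteq\Act$, and let $T_\psi$ be $T$ with condition $\varphi^T\wedge\psi$. For a deterministic implementation $X$ with the inputs and outputs of the quotient, the following are equivalent:
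\begin{enumerate}
\item $X\le T_\psi\quot S$;
\item for every $P\in\Modz S$, the system $P\parallel X$ refines $T$ and all its complete runs from the initial state satisfy $\psi$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:quot} with divisor $S$ and then with divisor $X$. This shows that (1) is equivalent to $S\le T_\psi\quot X$. That quotient is deterministic, so by Theorem~\ref{thm:main} this holds iff every $P\in\Modz S$ refines it. By Theorem~\ref{thm:quot} again, this means $P\parallel X\le T_\psi$ for all such $P$. The last statement is (2), since $P\parallel X$ is plain and $\psi$ depends only on actions and delays.
\end{proof}

For a closed system, $\psi=\Div$ says that there is no Zeno run. For an open system one can take blamelessness, $\Div\vee\neg\Inf(O)$, or the weaker condition $\Div\vee\Inf(I)$. These two conditions are dual. In a closed system of two components, the inputs of one are the outputs of the other. If the first assumes either condition, then the implication from it to $\Div$ is the other condition for the second.

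\begin{theorem}\label{thm:quotaut}
Let $A$ and $B$ be specification automata with the same action set, with $A$ deterministic and $O^A\subseteq O^B$. One can construct a specification automaton $B\quot A$ such that $\sem{B\quot A}$ and $\sem B\quot\sem A$ refine each other. It is deterministic if $B$ is. Its size is polynomial if the invariants of $A$ are \emph{past-closed}, meaning that $v+d\models\Inv(l)$ implies $v\models\Inv(l)$, and at most exponential otherwise.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:quot}. The usual invariants, conjunctions of upper bounds, are past-closed.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item No plain finitely branching specification is refined by exactly those implementations $X$ for which $M\parallel X$ has no Zeno run, where $M$ is the machine of Section~\ref{sec:example}.
\item Given a plain nondeterministic specification automaton $A$ and a deterministic specification automaton $B$, it is undecidable whether $A\parallel X\le B$ for some implementation $X$. Hence no algorithm constructs a specification automaton refined by exactly these implementations.
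\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, suppose that $Z$ is plain and finitely branching, and that $R_n\le Z$ for all finite $n$. The first $k$ rounds of the games for $R_n$ and $R_\infty$ agree when $n>k$. So against $R_\infty$ Duplicator can avoid losing for $k$ rounds, for every $k$. By finite branching, each move of Spoiler has an answer that preserves this property. She can thus avoid losing forever, which wins because $Z$ is plain. Hence $R_\infty\le Z$, although $M\parallel R_\infty$ has a Zeno run.

Part~2 follows the pattern of undecidability proofs for timed control under partial observation~\cite{bdmp}. Take $C$ as in Theorem~\ref{thm:undec}. Let $A$ have inputs $a,\#$ and output $\mathsf{bad}$. On $a$ it follows $C$ or moves to a non-final sink. On $\#$ it moves from final locations to a second sink, and from the other locations of $C$ to the first sink. Both sinks loop on all inputs, and the only $\mathsf{bad}$-edge is a loop at the second sink. Let $B$ have all three actions as outputs. It always permits $a$ and $\#$, and never permits $\mathsf{bad}$. It records in its location whether $\#$ has occurred, and accepts the complete runs on which it has.

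If $C$ rejects a word $w$, the implementation that outputs $w$, then $\#$, and then waits is a solution. Conversely, let $X$ be a solution and let Spoiler keep playing outputs of $X$. The condition of $B$ forces $\#$ to occur, after some word $w$. If $C$ accepted $w$, Spoiler could follow an accepting run in $A$ and win by playing $\#$ and then $\mathsf{bad}$. So a solution exists iff $C$ is not universal. The last claim follows from Lemma~\ref{lem:cons} and the decidability of consistency.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have characterised model inclusion for Timed I/O Automata with nondeterminism and liveness conditions. It is EXPTIME-complete provided that implementations may be nondeterministic or may have a private output. For deterministic divisors, a condition on Zeno runs makes the quotient exact for time divergence.

As in~\cite{source}, implementations are transition systems. We do not claim that those constructed here can be represented by finite automata. Our algorithms use regions, and a zone-based treatment of announced deadlines would be needed for a tool such as ECDAR. It would also be useful to identify classes of nondeterministic divisors that still have computable quotients.

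\appendix
\section{Proofs}\label{app}

\subsection{Omitted proofs of Section~\ref{sec:specandref}}\label{app:spec}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) For reflexivity, Duplicator copies Spoiler. If $S\le T\le U$, she uses her answer in $T$ as Spoiler's move in the second game. Delay challenges and acceptance then pass from $S$ to $T$ and from $T$ to $U$.

(2) From $(s+d,t+d)$, she treats a first challenge with delay $e$ as one with delay $d+e$ from $(s,t)$. From $(s',t')$, she continues the play that led there. Both strategies win because acceptance ignores finite initial parts.

(3) Duplicator maintains a play of the game for $S\le T$ that follows her winning strategy. If its position is $(s,t)$, the actual position is $(s+e,t+e)$, where $e$ is the time since the last old action. Every delay challenge at $s$ is one at $t$. So she wins all delay challenges and can answer moves on $H$ by self-loops. She answers an old move $(d,a,s')$ as her strategy answers $(e+d,a,s')$.

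In an infinite play, the two runs agree on $\Full$. If $\Full$ fails, both runs are rejected in the case of $!H$, and both are accepted in the case of $?H$. Suppose that $\Full$ holds and that Spoiler's run is accepted. After erasing $H$, the runs either form an infinite play of her strategy, or end by waiting forever from a position $(s,t)$ where $s$ may idle. In both cases her run is accepted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Clearly (c) implies (a).

(b)$\Rightarrow$(c). Fix a winning strategy of Output. For each finite play $h$ that follows it and ends at the start of a round, let $s_h$ be the current state and $\delta_h$ the deadline announced next. The implementation has states $(h,e)$ with $e$ finite and $0\le e\le\delta_h$, and delays increase $e$. An input $i$ at $(h,e)$ leads to $(h',0)$, where $h'$ extends $h$ by the round in which Input chooses $i$ and $e$. If $\delta_h$ is finite, $(h,\delta_h)$ has one output transition, given in the same way by the round in which Input passes.

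This is a deterministic implementation. Duplicator matches $(h,e)$ with $s_h+e$. She wins delay challenges because $\delta_h$ is a deadline of $s_h$. She wins infinite plays because their runs follow the strategy of Output.

(a)$\Rightarrow$(b). Fix a winning strategy of Duplicator for an implementation $P$ against $S^{!H}$ started in $s$. Output maintains a play that follows this strategy and ends in the current state of the consistency game. To choose a deadline, she tentatively extends the play by letting Spoiler make output moves of $P$, until he uses an output outside $H$ or reaches a state with deadline $\infty$.

If an output outside $H$ occurs after total delay $\delta$, then $\delta$ is a deadline of the current state, and she announces it. If a state with deadline $\infty$ is reached, the current state may idle. The remaining possibility is an infinite extension using only $H$. Its run of $S^{!H}$ is accepted, so it satisfies $\Full$ and is divergent. Erasing $H$ shows again that the current state may idle. In these two cases she announces $\infty$.

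If Input passes and $\delta$ is finite, she keeps the extension and uses Duplicator's last answer. Suppose instead that Input chooses $i$ and $d\le\delta$. The extension has a position, at some elapsed time $e\le d$, whose state of $P$ allows $d-e$. She cuts the extension there, lets Spoiler make a move with delay $d-e$ and action $i$, and uses Duplicator's answer.

In an infinite play, her run arises from an accepted run of $S^{!H}$ by erasing $H$. It is therefore accepted.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:cons}}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Upper bounds.} Automata are finitely branching. By Lemma~\ref{lem:cons} and Theorems~\ref{thm:main} and~\ref{thm:prune}, it suffices to solve three games: the consistency game of $A$, the game for $A^\Delta\le B$, and the game for $(A^\Delta)_\delta\le B$ in which Spoiler first chooses $\delta$.

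Let $A$ and $B$ have disjoint clocks, and let $m\ge1$ bound their constants. Add two clocks. The clock $y$ is reset at every action. The clock $z$ is reset at an action if its value is at least $1$, and we call this a \emph{tick}. An infinite run satisfies $\Div$ iff it has infinitely many ticks; this encoding is standard, see~\cite{surprise}.

Write $[v]$ for the region of a valuation $v$, with bound $m$ for all clocks~\cite{ad}. There are exponentially many regions. Equivalent valuations satisfy the same guards and invariants. They remain equivalent when a clock is reset, dropped, or overwritten by another clock. As $d$ grows, $v+d$ passes through a finite sequence of regions that depends only on $[v]$.

Split each round into single choices of a deadline, a delay or an edge. The resets of $y$ and $z$ accompany the edge of $A$. A position then consists of finite data (locations, stage of the round, action, tick bit), a valuation $v$ of all clocks, and possibly a pending deadline $\delta$. Its \emph{type} consists of the finite data, $[v]$, and, if a deadline is pending, either $[v+\delta]$ or $\infty$.

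We claim that positions of the same type have successors of the same types. We prove this first for the consistency game. It follows, as shown below, that the consistent states form a computable union of regions, and we use that fact for the other two games.
\begin{itemize}
\item \emph{Choosing a deadline.} The regions reachable by delay depend only on $[v]$. Whether a finite $\delta$ is allowed and is a deadline depends only on the location and the regions from $[v]$ to $[v+\delta]$. Whether a state may idle depends only on its location and $[v]$.
\item \emph{Choosing a delay $d$.} Under the constraint $d\le\delta$ with $\delta$ finite, the possible regions $[v+d]$ are those from $[v]$ to $[v+\delta]$. Under $d=\delta$, only the last is possible. Otherwise they depend only on the location and $[v]$. The pending deadline is then discarded. Whether $B$ allows $d$ depends only on its location and the regions from $[v]$ to $[v+d]$; if it does not, Spoiler wins.
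\item \emph{Choosing an edge.} Enabledness and the region after the reset depend only on the finite data and $[v]$. A deadline is pending only in the third game, when Duplicator answers after Spoiler has announced $\delta$. At that point $v(y)=0$. If $\delta$ is finite and she resets the clocks in $c$, then $v[c\mapsto0]+\delta$ is obtained from $v+\delta$ by overwriting these clocks with $y$. Its region is therefore determined by $[v+\delta]$.
\end{itemize}
The winner at a terminal position also depends only on its type. The types thus form a finite game, computable in exponential time. A winning strategy of either player in it can be followed in the original game, by choosing successors of the prescribed types. So the two games have the same winner.

The finite game has exponentially many vertices, say $N$. Its winning condition is a Boolean combination of $k$ statements that a set of vertices is visited infinitely often, with $k$ linear in the input size. Latest appearance records turn it into a parity game with $O(k)$ priorities, which can be solved in time $(N\cdot k!)^{O(k)}$ times a polynomial in the input size~\cite{thomas,zielonka}. This is exponential.

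\emph{Lower bounds.} A \emph{countdown game} is a finite graph with edges $(u,n,u')$ labelled by positive integers, an initial vertex, and an initial counter value $c$. Numbers are in binary. At $u$, Player~1 chooses the label $n$ of an outgoing edge, at most the current counter value. Player~2 chooses an edge $(u,n,u')$, and the counter decreases by $n$. Player~1 wins iff the counter reaches $0$. Deciding the winner is EXPTIME-complete~\cite{countdown}.

We build a plain deterministic automaton $A$ with clocks $x$ and $w$. Each vertex $u$ is a location with invariant $w\le c$. For each outgoing label $n$, an output $o_n$ with guard $x=n$ resets $x$ and leads to a location $(u,n)$ with invariant $x\le0\wedge w\le c$. From there, an input $i_{u'}$ leads to $u'$ for each edge $(u,n,u')$, and an output $\mathsf{go}$ leads to one fixed such $u'$. From each vertex, an output $\mathsf{win}$ with guard $x=0\wedge w=c$ leads to a sink with invariant true. All other inputs are self-loops.

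If Player~1 wins, Output follows his strategy and always has a deadline. This wins because $A$ is plain. If Player~2 wins, Input passes at vertices and uses the inputs $i_{u'}$ to follow that strategy. Output then reaches a state without a deadline. So $A$ is consistent iff Player~1 wins.

Finally, let $B$ have one location that allows no positive delay and has only input loops. It is inconsistent. By Lemma~\ref{lem:cons}, either inclusion holds iff $A$ is inconsistent, and EXPTIME is closed under complement.
\end{proof}

\subsection{Omitted proofs of Section~\ref{sec:quot}}\label{app:quot}

\begin{proof}[Proof of Theorem~\ref{thm:quotaut}]
Let $A$ and $B$ have disjoint clocks, and suppose first that the invariants of $A$ are past-closed. Conjoin to each guard the target invariant with the reset clocks replaced by $0$. An edge is now enabled at a state iff its guard holds. Let $G_{l,a}$ be the disjunction of the guards of the $a$-edges from $l$.

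The locations of $B\quot A$ are the pairs $(k,l)$ of a location of $B$ and one of $A$, and two locations $l_\top$ and $l_\bot$. Their invariants are $\Inv(l)\Rightarrow\Inv(k)$, true, and $x\le0$ respectively, where $x$ is a fresh clock. The location $l_\top$ loops on all actions and $l_\bot$ on all inputs. From $(k,l)$ there are the following $a$-edges:
\begin{enumerate}
\item for edges $(k,a,g,c,k')$ of $B$ and $(l,a,g',c',l')$ of $A$, an edge to $(k',l')$ with guard $\Inv(l)\wedge g\wedge g'$ that resets $c\cup c'$;
\item an edge to $l_\top$ with guard $\neg\Inv(l)\vee\neg G_{l,a}$;
\item if $a\in O^A$, an edge to $l_\bot$ with guard $\Inv(l)\wedge G_{l,a}\wedge\neg G_{k,a}$ that resets $x$.
\end{enumerate}
Let $F$ consist of the pairs $(k,l)$ for which $\Inv(l)$ is false when all clocks exceed the largest constant. The condition is
\[
\Inf(\{l_\top\})\ \vee\ \bigl(\neg\Inf(\Act)\wedge\Inf(F)\bigr)\ \vee\ (\varphi^A\Rightarrow\varphi^B).
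\]
This automaton has polynomial size, and is deterministic if $B$ is.

Map a state $((k,l),v)$ to the corresponding pair of states of $B$ and $A$ if $v\models\Inv(l)$, and to $\top$ otherwise. Map the states at $l_\top$ and $l_\bot$ to $\top$ and $\bot$. By past-closure, a state $(l,v)$ of $A$ allows $e$ iff $v+e\models\Inv(l)$. Hence the invariant of $(k,l)$ permits exactly the delays of rule~1 of Definition~\ref{def:quot}. Once $\Inv(l)$ is false it stays false under delay, so every delay is allowed and every action leads to $l_\top$. While $\Inv(l)$ is true, the three kinds of edges are rules~2--4. So the map is a bisimulation.

It also preserves acceptance. The image of a complete run enters $\top$ iff the run enters $l_\top$ or is idle in a location of $F$. Both sides accept in this case. On all other complete runs, both conditions reduce to $\varphi^A\Rightarrow\varphi^B$. Following the bisimulation therefore wins the refinement game in both directions.

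For general invariants, we first replace $A$ by an equivalent deterministic automaton with past-closed invariants. Let $m$ be its largest constant. The \emph{box} of a region gives, for each clock, the interval $\{j\}$, $(j,j+1)$ or $(m,\infty)$ that contains it. A box can be written as a guard, and the successive regions along a delay have distinct boxes.

The new locations are the pairs $(l,R)$, where $R$ is the region in which $l$ was entered. Let $R=R_0,R_1,\dots$ be the time successors of $R$. If $R_j$ is the first that violates $\Inv(l)$, the invariant of $(l,R)$ says that some clock is below its interval in the box of $R_j$. This is past-closed, and among the $R_i$ it holds exactly for $i<j$. If there is no such $j$, the invariant is true. For each permitted $R_i$ and each action enabled there, choose an enabled edge, with reset $c$ and target $l'$. Add an edge on that action, guarded by the box of $R_i$, that resets $c$ and leads to $(l',R_i[c\mapsto0])$. Add input self-loops wherever an input is not enabled, which affects only unreachable states. The condition is read on the component $l$.

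The new automaton is deterministic and of exponential size. On reachable states, forgetting $R$ is a bisimulation with $A$ that preserves the atoms. It extends componentwise to the two quotients of Definition~\ref{def:quot}, which therefore refine each other.
\end{proof}

\end{document}
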